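# Certifying quench dynamics by deleting one bond at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum simulator can be checked efficiently if its state is close to the ground state of a known, gapped, local Hamiltonian. Lanyon, Maier *et al.* proved that such a Hamiltonian exists after a nearest-neighbour quench of a product state on a chain. Its terms have a size linear in the evolution time and logarithmic in the chain length and the inverse infidelity. Their proof imports a block decomposition of the time evolution, which in turn imports a Lieb–Robinson bound. Here we prove the full theorem, with explicit constants, from neither. We observe that the error of the decomposition is bounded by the time integral of an error of the same form, at a distance smaller by one. One differentiation and one induction then treat the whole chain.

---

Matrix product state (MPS) tomography estimates a many-body state from measurements on short blocks of spins, and certifies the estimate through the energy of a parent Hamiltonian [1]. Lanyon, Maier *et al.* showed that a good certificate exists for every product state of $N$ qubits evolved for a time $t$ under nearest-neighbour interactions. To reach infidelity $\mathcal I$, blocks of $O(|t|+\log(N/\mathcal I))$ qubits suffice (Theorem 9 in the Supplementary Material of Ref. [2]).

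The difficulty lies in a theorem of Osborne [3], which approximates $e^{-itH}$ by two layers of block unitaries. One cuts the chain, evolves the pieces separately, and repairs the damage with a unitary *patch*. The proof has four stages:

1. Establish a Lieb–Robinson bound [4] that compares full and truncated evolutions of an observable.
2. Write the patch as a time-ordered exponential of an evolved observable.
3. Truncate that generator and compare the two time-ordered exponentials.
4. Repeat at each cut and assemble the pieces.

The simplest version we know is due to Haah, Hastings, Kothari and Low [5], who keep these stages and obtain the truncated patch in closed form (see also Refs. [6, 7]). Holzäpfel and Plenio [8] certify quenched states in any dimension without a circuit. They import the quasilocality theorem of Ref. [9] instead, and use perturbation theory to recover a ground state and a gap close to one.

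We replace all four stages by one lemma, whose idea is as follows. Deleting a bond from the Hamiltonian changes the patch by at most the time integral of the commutator of that bond with the patch. Away from the cuts, this commutator would vanish if the two neighbouring bonds were deleted too. The cost of deleting a bond is therefore controlled by the cost of deleting its neighbours. Each step towards a cut adds one time integral, so a bond at distance $r$ costs $O(|t|)^r/r!$. The number of cuts never enters, and all cuts can be made at once.

The patch is Osborne's [3], its closed form comes from Ref. [5], and the parent Hamiltonian is built as in Ref. [2]. Iterating an integral inequality is also how Lieb–Robinson bounds are usually proved. The closest such argument is the adaptive Dyson expansion of Rubiliani, Wesle and Wessel [10], which rederives the path expansion of Chen and Lucas [11] by discarding, at each step, the terms that touch the current one. Nishikawa and Kuwahara [12] control a stronger form of factorisation by a recursion for weights on sites. Our contribution is to run the induction on the error of the decomposition itself. Evolved observables, path sums, time ordering and the assembly of pieces are then unnecessary.

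# Supplementary Material

## I. ONE INDUCTION CERTIFIES 1D QUENCH DYNAMICS

### A. Summary and notation

We first give the standard certificate for a rotated product state (Lemma 1). We then prove the deletion estimate (Lemma 2), which contains the block decomposition (Corollary 3). Theorem 4 combines them. It is Theorem 9 of Ref. [2], together with the properties of the state and the parent Hamiltonian that Theorems 5 and 6 supply there.

Label the bonds of a chain of $N$ qubits by $B=\{1,\dots,N-1\}$. Bond $j$ carries a Hermitian operator $h_j$ on qubits $j$ and $j+1$, with $\|h_j\|\le J$. (In Refs. [2, 3], $J$ is absorbed into the constants.) For $S\subseteq B$ put

$$H_S=\sum_{j\in S}h_j,\qquad H=H_B .$$

Cutting the bonds of a set $C\subseteq B$ splits the chain into $|C|+1$ intervals, which we call the *$C$-blocks*. We write $\|\cdot\|$ for the operator or vector norm and $\|\cdot\|_1$ for the trace norm. Logarithms are natural and states are normalised.

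### B. Background: certificates for rotated product states

The following facts are known [1, 2, 8]. We include the proof to keep the argument self-contained.

**Lemma 1.** *Let $|\phi\rangle=|\phi_1\rangle\otimes\cdots\otimes|\phi_\Gamma\rangle$ be a product state on $\Gamma$ nonempty blocks of qubits, let $Q$ be unitary, and set*

$$|\psi'\rangle=Q|\phi\rangle,\qquad g_y=Q\big(\mathbb 1-|\phi_y\rangle\langle\phi_y|\big)Q^\dagger,\qquad G=\sum_{y=1}^{\Gamma}g_y ,\tag{1}$$

*with identities on the other blocks understood. Then $G$ has spectrum $\{0,1,\dots,\Gamma\}$, and its kernel is spanned by $|\psi'\rangle$. For every density matrix $\rho$ and pure state $|\chi\rangle$,*

$$1-\langle\psi'|\rho|\psi'\rangle\le\operatorname{tr}(\rho G)\le\Gamma\Big(\big\|\rho-|\chi\rangle\langle\chi|\big\|_1+\big\||\chi\rangle-|\psi'\rangle\big\|\Big).\tag{2}$$

*Proof.* Extend each $|\phi_y\rangle$ to an orthonormal basis of its block. In the product basis, $Q^\dagger GQ$ is diagonal and counts the blocks whose basis vector differs from $|\phi_y\rangle$. This gives the spectrum and the kernel. Hence $G\ge\mathbb 1-|\psi'\rangle\langle\psi'|$, which is the first inequality. The second follows from $\|G\|=\Gamma$ and

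$$\operatorname{tr}(\rho G)=\operatorname{tr}\big[(\rho-|\chi\rangle\langle\chi|)G\big]+\langle\chi|G\big(|\chi\rangle-|\psi'\rangle\big).\qquad\square$$

### C. Distant bonds barely affect the patch

Fix any set $C\subseteq B$ of cuts. For $S\subseteq B\setminus C$, define the patch

$$W_S(t)=e^{itH_S}\,e^{-it(H_S+H_C)} .\tag{3}$$

**Lemma 2** (deleting bonds). *Let $D\subseteq S\subseteq B\setminus C$, and let $r\ge1$ be an integer such that $|b-c|\ge r$ for all $b\in D$ and $c\in C$. Then, for all real $t$,*

$$\big\|W_S(t)-W_{S\setminus D}(t)\big\|\le\frac{|D|}{2}\,\frac{(4J|t|)^r}{r!}.\tag{4}$$

*Proof.* We may take $t\ge0$, changing the sign of every $h_j$ if necessary. We use induction on $r$, for all $S$, $D$ and $t$ together. The bonds of $D$ can be deleted one at a time, so by the triangle inequality it suffices to treat $D=\{b\}$.

Put $T=S\setminus\{b\}$. Since $\dot W_T=iH_TW_T-iW_T(H_T+H_C)$ and $H_S=H_T+h_b$, we have

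$$\frac{d}{ds}\Big(e^{i(t-s)H_S}\,W_T(s)\,e^{-i(t-s)(H_S+H_C)}\Big)=-i\,e^{i(t-s)H_S}\,[h_b,W_T(s)]\,e^{-i(t-s)(H_S+H_C)} .$$

The operator being differentiated equals $W_S(t)$ at $s=0$ and $W_T(t)$ at $s=t$. Therefore

$$\|W_S(t)-W_T(t)\|\le\int_0^t\big\|[h_b,W_T(s)]\big\|\,ds .\tag{5}$$

The integrand is at most $2J$, which proves the case $r=1$.

For $r\ge2$, let $D'=T\cap\{b-1,b+1\}$. None of the bonds $b-1,b,b+1$ belongs to $T\setminus D'$ or to $C$. Thus $W_{T\setminus D'}(s)$ acts trivially on qubits $b$ and $b+1$, and commutes with $h_b$. The set $D'$ has at most two elements, each at distance at least $r-1$ from $C$. By the induction hypothesis,

$$\big\|[h_b,W_T(s)]\big\|=\big\|[h_b,\,W_T(s)-W_{T\setminus D'}(s)]\big\|\le2J\,\frac{(4Js)^{r-1}}{(r-1)!}.$$

Inserting this into (5) gives $\tfrac12(4Jt)^r/r!$. $\square$

The decomposition of Ref. [3] is the case in which $C$ and $D$ alternate along the chain. For an integer $\Omega\ge1$, set $m=\lfloor\Omega/2\rfloor$ and

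$$C=\{j\in B: j\equiv0 \bmod\Omega\},\qquad D=\{j\in B: j\equiv m \bmod\Omega\},\qquad\eta=N\,e^{4eJ|t|-\Omega/2}.\tag{6}$$

Every $C$-block and every $D$-block has at most $\Omega$ qubits.

**Corollary 3.** *There are a tensor product $Q$ of unitaries on the $C$-blocks and a tensor product $V$ of unitaries on the $D$-blocks such that $\|e^{-itH}-QV\|\le\eta$. In particular, the error is at most $\epsilon$ whenever $\Omega\ge c_0|t|+c_1\log(N/\epsilon)$, where*

$$c_0=8eJ,\qquad c_1=2 .$$

*Proof.* For $\Omega=1$, take $Q=V=\mathbb 1$. The error is then at most $NJ|t|\le\eta$.

For $\Omega\ge2$, put $S=B\setminus C$ and take

$$Q=e^{-itH_S},\qquad V=W_{S\setminus D}(t).$$

No bond of $C$ occurs in $Q$ and no bond of $D$ occurs in $V$, so both factorise as claimed. By (3), $e^{-itH}=QW_S(t)$. Lemma 2 with $r=m$ gives

$$\|e^{-itH}-QV\|\le\frac N2\,\frac{(4J|t|)^m}{m!}\le\frac N2\,e^{4eJ|t|-m}\le\eta .$$

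Here we used $(ex)^m/m!\le e^{ex}$ for $x\ge0$, followed by $m\ge(\Omega-1)/2$ and $\sqrt e<2$. $\square$

### D. Certificate for a quenched state

Let $\Gamma=|D|+1$ be the number of $D$-blocks. It is at most $N$ and at most $\lceil N/\Omega\rceil+1$. In the block layout of Ref. [2], where $\Omega$ is even and divides $N$, it equals $N/\Omega+1$.

**Theorem 4.** *Let $|\psi(0)\rangle$ be a product state of $N$ qubits and let $|\psi(t)\rangle=e^{-itH}|\psi(0)\rangle$. For every integer $\Omega\ge1$ there are a state $|\psi'\rangle$ and an operator $G$ with the following properties.*

*(a) $\big\||\psi(t)\rangle-|\psi'\rangle\big\|\le\eta$, and $|\psi'\rangle$ is an MPS of bond dimension at most $2^\Omega$.*

*(b) $G$ is a sum of $\Gamma$ commuting projectors, each acting on at most $2\Omega$ consecutive qubits. Its spectrum is $\{0,1,\dots,\Gamma\}$, and $|\psi'\rangle$ is its unique ground state.*

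*(c) Let $\rho$ be any density matrix and put $\gamma=\big\|\rho-|\psi(t)\rangle\langle\psi(t)|\big\|_1$. If $\mathcal I>2N\gamma$ and*

$$\Omega\ge c_0|t|+c_1\log\!\left(\frac{2N}{\mathcal I/(2N)-\gamma}\right),\tag{7}$$

*then*

$$\langle\psi'|\rho|\psi'\rangle\ge1-\operatorname{tr}(\rho G)\ge1-\mathcal I .\tag{8}$$

*Proof.* Take $Q$ and $V$ from Corollary 3. The state $|\phi\rangle=V|\psi(0)\rangle$ is a product over the $D$-blocks. Define $|\psi'\rangle$ and $G$ by (1).

(a) The distance bound follows from Corollary 3. For the bond dimension, recall that successive Schmidt decompositions write any state as an MPS whose bond dimensions are its Schmidt ranks across the bonds [13]. Moving a cut past one qubit at most doubles the Schmidt rank.

Given a bond $j$, choose $c\in C\cup\{0,N\}$ with $|j-c|\le m$, and then $d\in D\cup\{0,N\}$ with $|c-d|\le m$. Here $0$ and $N$ denote the trivial cuts at the ends. The state $|\phi\rangle$ has rank one at $d$, hence rank at most $2^m$ at $c$. Since $Q$ factorises at $c$, the state $|\psi'\rangle$ has the same rank there. Its rank at $j$ is therefore at most $2^{2m}\le2^\Omega$.

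(b) By (1), the $g_y$ are commuting projectors. The $y$-th $D$-block meets at most two $C$-blocks, and these are adjacent. All other tensor factors of $Q$ cancel in $g_y$, so $g_y$ acts on at most $2\Omega$ consecutive qubits. Lemma 1 gives the spectrum and the ground state.

(c) Condition (7) says that $2\eta\le\mathcal I/(2N)-\gamma$. Applying (2) with $|\chi\rangle=|\psi(t)\rangle$ gives

$$1-\langle\psi'|\rho|\psi'\rangle\le\operatorname{tr}(\rho G)\le N(\gamma+\eta)\le\mathcal I .\qquad\square$$

### E. Conclusion

For an ideal preparation ($\gamma=0$) and $0<\mathcal I\le1$, one may take

$$\Omega=\big\lceil 8eJ|t|+2\log(4N^2/\mathcal I)\big\rceil .$$

The certificate $1-\operatorname{tr}(\rho G)$ is then determined by at most $N$ reduced states, each on at most $2\Omega$ neighbouring qubits. Their dimensions, and the bond dimension of the certified MPS, are bounded by $e^{O(J|t|)}\operatorname{poly}(N/\mathcal I)$. This is the scaling found in Ref. [2]. As in that work, the theorem guarantees that a certificate exists, and makes no claim about the convergence of numerical reconstruction algorithms. We have not optimised the constants.
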